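# Adding many support points can be exponentially slower than adding one in non-parametric maximum likelihood computation

Claude

*Autonomous unpublished manuscript*

**Summary.** The constrained Newton method CNM for the non-parametric maximum likelihood estimate of a mixing distribution adds every local maximum of the gradient function to the support set, whereas its variant CN1 adds only the highest. We show that CNM can be exponentially slower than CN1 near a non-degenerate estimate with $m$ support points. For every large $m$ we construct a smooth model and a sample of size $2m$ on which CNM, from an open set of starting values, never removes more than a fraction $m^22^{-m}$ of the log-likelihood gap in one iteration. On the same sample CN1 has asymptotic ratio at most $1-m^{-4}$ from every starting value. The bound for CNM also holds for normal location mixtures fitted to large samples from a suitably chosen density. There CN1, from the same starting values, reduces the gap by a factor $\varepsilon$ in $O\{m\log(m/\varepsilon)\}$ iterations, where $\varepsilon$ is fixed before the density is chosen.

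*Keywords*: Constrained Newton method; Exchange algorithms; Flat likelihood; Lower bounds; Mixture models; Rate of convergence

## 1. Introduction

This paper concerns the speed at which the non-parametric maximum likelihood estimate (NPMLE) of a mixing distribution is reached by methods that add and discard support points. For component densities $f(x;\theta)$, with $\theta$ in an interval $\Omega$, and observations $x_1,\dots,x_n$, the NPMLE $\hat G$ maximizes

$$l(G)=\sum_{i=1}^n\log f(x_i;G),\qquad f(x;G)=\int_\Omega f(x;\theta)\,\mathrm dG(\theta).\tag{1}$$

By the general equivalence theorem (Lindsay, 1995), $G$ is a maximizer exactly when its gradient function

$$d(\theta;G)=\sum_{i=1}^n \frac{f(x_i;\theta)}{f(x_i;G)}-n\tag{2}$$

is nowhere positive. We write $m$ for the number of support points of $\hat G$, and $\operatorname{gap}(G)=l(\hat G)-l(G)$.

Wang (2007) studied two algorithms that enlarge the support, update the masses by one constrained Newton step and discard the points of zero mass. CN1, a version of the method of Atwood (1976), adds a global maximizer of (2). CNM adds all local maximizers, extending an idea of Lesperance and Kalbfleisch (1992). Wang proved convergence without a rate. He found CNM to be several times faster than CN1, expected CN1 to suffer when $m$ is large, and observed no effect of a flat likelihood surface on either method.

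Later theory has given upper bounds for related methods under non-degeneracy conditions. Pieper and Walter (2021) proved local linear convergence when one point is added, the masses are fully optimized and unused points are discarded. Flinth *et al.* (2021) did so when all violating local maxima are added and nothing is discarded, and Hnatiuk and Walter (2025) allowed inexact steps. The ratios in these results depend on the instance. Quadratic convergence can be obtained by also moving the support points (Hnatiuk and Walter, 2025; Polyanskiy and Sellke, 2025).

On the negative side, Birge and Louveaux (1988) noted in stochastic programming that several cuts per iteration need not beat one aggregated cut. De Loera *et al.* (2020) showed that Wolfe's minimum norm point method, which adds one point and discards others, can take exponential time on polytopes. We know of no published result that separates the local rates of the two insertion rules.

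We show that the expected ordering of CNM and CN1 can be reversed, by a factor exponential in $m$. For all sufficiently large $m$ we give two non-degenerate examples in which CNM, started anywhere in a non-empty open set, satisfies

$$\operatorname{gap}(G_{s+1})\ge(1-m^22^{-m})\operatorname{gap}(G_s)>0\qquad\text{for all }s\ge0.\tag{3}$$

The slowness is permanent, and it occurs although every Newton step is accepted in full. The first example has a specially constructed smooth family and $n=2m$. In it CN1 satisfies, from every starting value,

$$\limsup_{s\to\infty}\operatorname{gap}(G_s)^{1/s}\le1-m^{-4}.\tag{4}$$

The second example is the normal location mixture, with a large sample from a density that depends on $m$ and on an arbitrary horizon $T$. From the starting values that give (3) for CNM, CN1 satisfies

$$\operatorname{gap}(G_s)\le m^4\exp\{-s/(10m)\}\operatorname{gap}(G_0)\qquad\text{for }0\le s\le T.\tag{5}$$

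Thus Wang's convergence theorem cannot be strengthened to give a number of iterations per digit that is polynomial in $m$, even asymptotically and for non-degenerate normal mixtures. For general smooth families the number is not even polynomial in $n$. These are worst case statements about very ill-conditioned samples, and they do not conflict with the good performance of CNM on typical data.

Throughout, $\mathbf 1$ is a vector of ones and $|\cdot|$ applied to a vector is the Euclidean norm. Products, quotients and functions of vectors in $\mathbb R^n$ are taken elementwise.

Section 2 derives the iteration that both algorithms follow near the NPMLE. Section 3 analyses it when the likelihood has one flat direction. Section 4 transfers the resulting rates to the algorithms themselves, and Section 5 gives the two examples.

## 2. Computation near the NPMLE

### 2.1. The algorithms

Let $G$ have finite support and $l(G)>-\infty$. One iteration produces $G'$ as follows.

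*Step 1*: enlarge the support of $G$ by all local maximizers of $d(\cdot;G)$ (CNM), or by one global maximizer (CN1).

*Step 2*: find a distribution $G^-$ on the enlarged set that minimizes $\sum_i\{f(x_i;G^-)/f(x_i;G)-2\}^2$.

*Step 3*: put $G'=G+\lambda(G^--G)$, backtracking geometrically from $\lambda=1$ until $l(G')-l(G)\ge\alpha\lambda\int d(\theta;G)\,\mathrm dG^-(\theta)$. Discard the points of zero mass.

Here $0<\alpha<\frac12$ is fixed, arithmetic is exact and ties may be broken in any way. A sequence that reaches $\hat G$ stays there. Theorem 1 of Wang (2007) states that $\operatorname{gap}(G_s)\downarrow0$ for CNM when $f$ is bounded. Its proof needs only that a global maximizer is among the added points, so it also covers CN1, as indicated there.

Write $\hat G=\sum_{j=1}^m\pi_j\delta_{\theta_j}$. Give $\mathbb R^n$ the inner product $\langle u,w\rangle=n^{-1}\sum_i u_iw_i$, with norm $\|\cdot\|$. Put

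$$\psi(\theta)=\bigl(f(x_i;\theta)/f(x_i;\hat G)\bigr)_{i\le n},\qquad \psi(G)=\int\psi\,\mathrm dG,\qquad D(\theta)=\langle\mathbf 1,\psi(\theta)\rangle-1 .$$

Then $D=d(\cdot;\hat G)/n\le0$ and $D(\theta_j)=0$. Let $\psi_j$ and $\dot\psi_j$ be the value and the derivative of $\psi$ at $\theta_j$. We call a sample *regular* if it satisfies the following non-degeneracy condition.

*Assumption 1.* The functions $f(x_i;\cdot)$ and their first three derivatives are bounded, and the $\theta_j$ are interior to $\Omega$. The function $D$ is bounded away from 0 outside every neighbourhood of $\{\theta_1,\dots,\theta_m\}$, and $b_j=-D''(\theta_j)>0$. The Gram matrix $\Gamma$ of $\psi_1,\dots,\psi_m,\dot\psi_1,\dots,\dot\psi_m$ is non-singular.

The NPMLE is then unique. Fix disjoint intervals $I_j$ around the $\theta_j$ on which $D''$ is negative and bounded away from 0. With $z=\psi(G)-\mathbf 1$ we have

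$$\operatorname{gap}(G)/n=-\int D\,\mathrm dG+\langle\mathbf 1,z-\log(\mathbf 1+z)\rangle,\tag{6}$$

and both terms are non-negative. Let $|G|$ be the larger of $\|z\|$ and the greatest distance from a support point of $G$ to $\{\theta_1,\dots,\theta_m\}$. Then $\operatorname{gap}(G)=O(|G|^2)$ as $|G|\to0$.

The local behaviour of the algorithms is governed by the positive definite $m\times m$ matrix

$$C_{jk}=\tau_j\tau_k(\Gamma^{-1})_{m+j,m+k},\qquad\tau_j=(b_j/\pi_j)^{1/2}.\tag{7}$$

For $c\in\mathbb R^m$, let $y(c)$ be the vector in the span of the $\psi_j$ and $\dot\psi_j$ such that $\langle\psi_j,y(c)\rangle=0$ and $\langle\dot\psi_j,y(c)\rangle=-\tau_jc_j$ for all $j$. Solving these equations gives

$$y(c)=\sum_j(\beta_j\psi_j+\mu_j\dot\psi_j/\tau_j),\qquad\mu=-Cc,\qquad\|y(c)\|^2=c^{\mathrm T}Cc.\tag{8}$$

Also $\sum_j\beta_j=\langle\mathbf 1,y(c)\rangle=0$, because $\mathbf 1=\sum_j\pi_j\psi_j$.

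### 2.2. The limiting iteration

The following definitions make sense for any non-negative definite $C$.

A *state* $(V,c)$ consists of centres $c_j$ and non-empty sets $V_j\subset\{c_j-r_j,c_j+r_j\}$, with radii $r_j\ge0$, such that $\mu_j=-(Cc)_j$ lies in the convex hull of $V_j$ for $j=1,\dots,m$. Cluster $j$ is a *pair* or a *single* according to whether $V_j$ has two points or one. Let $\mathrm E_j$ be expectation under the distribution on $V_j$ with mean $\mu_j$. The *value* of the state is $F=\sum_j\mathrm E_j(v^2)+c^{\mathrm T}Cc$. Since $\mathrm E_j(v^2)=r_j^2+2c_j\mu_j-c_j^2$,

$$|\mu|^2+c^{\mathrm T}Cc\le F=\sum_jr_j^2-|c|^2-c^{\mathrm T}Cc.\tag{9}$$

Given an index set $J$, put $W_j=V_j\cup\{c_j\}$ for $j\in J$ and $W_j=V_j$ otherwise. A *successor* is a state $(V',c')$ in which every element of $V_j'$ is a point of $W_j$ nearest to $c_j'$. The prefix $\Delta$ denotes the change from a state to its successor.

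Nearest points move monotonically. Precisely, suppose that $\mu_j$ and $\tilde\mu_j$ are averages of points of one set that are nearest to $c_j$ and to $\tilde c_j$ respectively. Then

$$(\tilde\mu_j-\mu_j)(\tilde c_j-c_j)\ge0.\tag{10}$$

A *CNM successor* uses $J=\{1,\dots,m\}$. A *CN1 path* is a sequence of states, each a successor of the previous one for some $J=\{a\}$. The first index $a$ is arbitrary. Each later index must satisfy

$$(r_a^2+2\,\Delta c^{\mathrm T}C\,\Delta c)/\pi_a\ge\max_j(r_j^2/\pi_j),\tag{11}$$

where the radii are the current ones and $\Delta c$ belongs to the preceding step.

Now consider a regular sample, a sequence of distributions $G$ and a sequence $h\downarrow0$, with the sequence index suppressed. Give $\theta\in I_j$ the rescaled position $v=\pi_j\tau_j(\theta-\theta_j)/h$. We say that $G$ *converges at scale $h$* to $(V,c)$ if $|G|=O(h)$, $\{\psi(G)-\mathbf 1\}/h\to y(c)$, and the rescaled support in each $I_j$ converges to $V_j$ in the Hausdorff metric.

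Whenever $|G|=O(h)$,

$$\psi(G)-\mathbf 1=\sum_j\{G(I_j)-\pi_j\}\psi_j+\sum_j\dot\psi_j\int_{I_j}(\theta-\theta_j)\,\mathrm dG+O(h^2).\tag{12}$$

Under convergence, comparison with (8) shows that $G(I_j)\to\pi_j$ and that the mean rescaled position in $I_j$ tends to $\mu_j$. Expanding (6) then gives

$$\operatorname{gap}(G)/h^2\to nF/2.\tag{13}$$

*Lemma 1.* Let the sample be regular, and let $G'$ follow $G$ under either algorithm.

(a) If $\operatorname{gap}(G)\to0$, then eventually $\lambda=1$, and $|G'|\to0$.

(b) If $|G|=O(h)$, then $|G'|=O(h)$, and a subsequence of $G'$ converges at scale $h$ to a state $(V',c')$.

(c) If in addition $G$ converges at scale $h$ to $(V,c)$, then $(V',c')$ is a successor of $(V,c)$. It is a CNM successor for CNM, and has $J$ a one-point set for CN1. Any fixed number of CN1 iterates from $G$ converges along a subsequence to a CN1 path.

*Proof.* Put $z=\psi(G)-\mathbf 1$, $z'=\psi(G^-)-\mathbf 1$ and $u=(z'-z)/(\mathbf 1+z)$. Step 2 minimizes $\|u-\mathbf 1\|$ over a convex set containing 0. Hence

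$$\|u\|^2\le\langle\mathbf 1,u\rangle=\langle\mathbf 1,z'-z\rangle-\langle u,z\rangle\le-\int D\,\mathrm dG+\|u\|\,\|z\|.$$

By (6), $u\to0$ in case (a) and $u=O(h)$ in case (b). Therefore

$$l(G^-)-l(G)=n\langle\mathbf 1,\log(\mathbf 1+u)\rangle\ge\{\tfrac12-o(1)\}\,n\langle\mathbf 1,u\rangle .$$

Since $n\langle\mathbf 1,u\rangle=\int d(\theta;G)\,\mathrm dG^-$, eventually $\lambda=1$ and $G'=G^-$.

By the optimality conditions of step 2, each support point of $G'$ maximizes over the enlarged set the function

$$E(\theta)=\Bigl\langle\psi(\theta),\frac{\mathbf 1-u}{\mathbf 1+z}\Bigr\rangle-1=D(\theta)-\langle\psi(\theta),w\rangle,\qquad w=\frac{u+z}{\mathbf 1+z}.$$

The maximum $E^*$ is at least $\int E\,\mathrm dG$, which tends to 0, and $E\to D$ uniformly. So the support points of $G'$ approach the $\theta_j$. This proves (a).

Let $|G|=O(h)$. The function $d(\theta;G)/n=D(\theta)-\langle\psi(\theta),z/(\mathbf 1+z)\rangle$ is strictly concave on $I_j$. Its only local maximizer there is $\theta_j-\langle\dot\psi_j,z\rangle/b_j+O(h^2)$, and its global maximizers are among these $m$ points. Hence $|G'|=O(h)$. If $z/h\to y(c)$, the rescaled local maximizer tends to $c_j$.

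Pass to a subsequence along which the rescaled supports of $G'$ converge and $z'/h\to y'$. By (12), $y'$ lies in the span of the $\psi_j$ and $\dot\psi_j$. As $w=z'+O(h^2)$, we have $E^*=-h\langle\psi_j,y'\rangle+o(h)$ for every $j$. The numbers $\langle\psi_j,y'\rangle$ are therefore equal. Their $\pi$-average is $\lim h^{-1}\int D\,\mathrm dG'=0$, so $y'=y(c')$ for some $c'$.

Uniformly over bounded rescaled positions $v$ in $I_j$,

$$E(\theta)-E(\theta_j)=h^2\{c_j'^2-(v-c_j')^2\}/(2\pi_j)+o(h^2).\tag{14}$$

Thus, in the limit, the retained points are nearest to $c_j'$ among the available points. Their mean is $-(Cc')_j$ by (12). This proves (b) and the successor property.

It remains to check (11). We have $d(\theta;G')/n=E(\theta)+\langle\psi(\theta),u^2/(\mathbf 1+z')\rangle$ and $u/h\to y(\Delta c)$. By (14), the maximum of $d(\cdot;G')/n$ on $I_j$ is

$$E^*+h^2\{r_j'^2/(2\pi_j)+\langle\psi_j,y(\Delta c)^2\rangle\}+o(h^2).$$

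The last inner product lies between 0 and $\Delta c^{\mathrm T}C\Delta c/\pi_j$, by (8) and $\sum_j\pi_j\psi_j=\mathbf 1$. So the next choice of CN1 satisfies (11) in the limit. Induction completes the proof. □

## 3. A likelihood with one flat direction

From now on $m$ is sufficiently large, and $\kappa$ is a fixed transcendental number with $m^3/6\le\kappa\le m^3/5$. We consider

$$C_\gamma=\kappa^{-1}\mathbf 1\mathbf 1^{\mathrm T}+\gamma I,\qquad0\le\gamma\le1/(2\kappa).\tag{15}$$

For this matrix $\mu_j=t-\gamma c_j$, where $t=-\sum_jc_j/\kappa$. When $\gamma$ is small, it is cheap to move all cluster means together and expensive to move them in any other way. When $\gamma=0$ they all equal $t$.

The idea behind the lower bound is as follows. Adding the centre of a pair bisects it, which is the familiar behaviour of cutting planes on a one-dimensional quadratic; see Wolfe (1970) for early work on such convergence ratios. A cluster widens only after it has been reduced to a single, and for $\gamma=0$ this normally happens to one cluster at a time. Meanwhile CNM bisects all the others. Some cluster has therefore been halved about $m$ times, and it confines $t$ to an exponentially short interval. CN1 leaves narrow clusters alone and avoids this obstruction.

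### 3.1. Adding all local maxima

Consider the linear recurrence

$$\sum_{k=0}^{m-1}\{2^{m-2-k}(t_{s-k}-t_{s+m-k})-t_{s-k}\}=\kappa t_s .\tag{16}$$

It extends each $X=(t_{1-m},\dots,t_{m-1})\in\mathbb R^{2m-1}$ to an infinite sequence. Let $LX=(t_{2-m},\dots,t_m)$.

*Lemma 2.* The linear map $L$ has a simple eigenvalue $\zeta_0\in(0,1)$ that exceeds all other eigenvalues in modulus. As $m\to\infty$, $1-\zeta_0^m=2^{1-m}\kappa\{1+o(1)\}$. In particular $\zeta_0^2>1-m^22^{-m}$.

*Proof.* Put $\eta=2^{2-m}$. In the region $|\zeta|^m\ge\frac12$, the characteristic equation is equivalent, with multiplicities, to

$$\zeta^m-1+\eta H(\zeta)=0,\qquad H(\zeta)=\Bigl(\kappa+\sum_{k=0}^{m-1}\zeta^{-k}\Bigr)\frac{1-(2\zeta)^{-1}}{1-(2\zeta)^{-m}}.$$

Both $H$ and $H'$ are $O(m^3)$ there. So every root in the region lies within $O(m^2\eta)$ of an $m$th root of unity $\omega$, and

$$1-|\zeta|^m=\eta\{\operatorname{Re}H(\omega)+o(1)\}.$$

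Now $H(1)=(\kappa+m)/2+o(1)$. For $\omega\ne1$, the inequality $1-\cos(2\pi/m)\ge8/m^2$ gives

$$\operatorname{Re}H(\omega)=\kappa(1-\tfrac12\operatorname{Re}\omega)+o(1)\ge\kappa/2+2m/3+o(1).$$

Hence a root near 1 dominates all the others.

On the disc $|\zeta-1|\le m^{-2}$, the derivative of $\zeta^m-1+\eta H(\zeta)$ is $m\{1+o(1)\}$. This function is therefore injective there, and any zero is simple. It is negative at $1-m^{-2}$ and positive at 1, which yields $\zeta_0$. Finally,

$$1-\zeta_0^2=2^{2-m}(\kappa/m)\{1+o(1)\}\le\{\tfrac45+o(1)\}m^22^{-m}.\qquad\square$$

Let $X^*=(\zeta_0^s)_{|s|<m}$ be the corresponding eigenvector. Assign the *ages* $0,\dots,m-1$ to the clusters in any order. Define the configuration $V(X)$ by giving the cluster of age 0 the set $\{t_0\}$, and the cluster of age $k\ge1$ the set

$$\{t_{-k}-2^{m-1-k}(t_{-k}-t_{m-k}),\ t_{-k}\}.\tag{17}$$

The list of these $2m-1$ points is an invertible rational linear function of $X$.

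*Lemma 3.* There are a cone $\mathcal K$ and a neighbourhood $\mathcal N$ of $C_0$ with the following properties. The point $X^*$ is interior to $\mathcal K$, the set $\mathcal K\cup\{0\}$ is closed, and $t_0>0$ on $\mathcal K$. For every positive definite $C\in\mathcal N$, every $X\in\mathcal K$ and every assignment of ages:

(a) exactly one state has the sets $V(X)$; its radii are positive, and $\mu_j$ is strictly inside every pair;

(b) this state has exactly one CNM successor, whose sets are $V(X')$ for some $X'$ interior to $\mathcal K$, with the ages advanced by one modulo $m$;

(c) the two values satisfy $F'>(1-m^22^{-m})F$.

*Proof.* First take $C=C_0$ and $X$ near $X^*$, so that $t_{1-m}>\dots>t_{m+1}>0$. The centre of a pair must be its midpoint, and the centre of the single is then determined by $t=t_0$. By (16), the centre at age $k$ is

$$t_{-k}-2^{m-2-k}(t_{-k}-t_{m-k}),\qquad0\le k\le m-1.$$

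The lower point in (17) is at most $t_{m-k}<t_0$, so $t_0$ is strictly inside every pair.

In each cluster of age $k\le m-2$, keep the centre and the point $t_{-k}$. In the oldest cluster keep only the lower point, which is $t_1$. The result is $V(LX)$ with the ages advanced, and it defines a state by the previous paragraph. This state is a successor. Indeed, each new pair consists of adjacent points of $W_j$, and the centre $t_1-2^{m-2}(t_1-t_{m+1})$ of the new single is strictly below $t_1=\min W_j$. At $X=X^*$ we have $F'=\zeta_0^2F$, and $F>0$ by (9).

For $C$ near $C_0$, use the same rule for keeping points. The centre of the single $j$ solves $-(Cc)_j=t_0$. It is linear in $X$ and continuous in $C$. All the strict inequalities above, and (c), therefore persist for $(X,C)$ near $(X^*,C_0)$. The map $X\mapsto X'$ is linear and close to $L$.

If $C$ is positive definite, any two successors satisfy $-(\tilde c-c')^{\mathrm T}C(\tilde c-c')\ge0$ by (10), so they have the same centres. They also have the same sets, since both points of a pair are needed to represent an interior mean.

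By lemma 2, the $L$-invariant complement of $X^*$ has a norm $\|\cdot\|_*$ in which $L$ has operator norm less than $\zeta_0$. Take

$$\mathcal K=\{\lambda(X^*+Y):\lambda>0,\ \|Y\|_*\le\rho\}$$

with $\rho$ small. Then $L$, and every linear map close enough to it, sends $\mathcal K$ into its interior. Homogeneity extends the conclusions to all of $\mathcal K$. □

### 3.2. Adding one maximum

In this subsection $C=C_\gamma$ and all $\pi_j=1/m$.

*Lemma 4.* Consider a step with $J=\{a\}$. Suppose that $\gamma>0$, or that $\gamma=0$ and the sets $W_j$ are pairwise disjoint. Then $\Delta t$, $-\Delta c_a$ and the $\Delta c_j$ for $j\ne a$ are all non-negative or all non-positive, and

$$\kappa|\Delta t|+\sum_{j\ne a}|\Delta c_j|=|\Delta c_a|=r_a'\le r_a/2.\tag{18}$$

*Proof.* For $j\ne a$, inequality (10) gives $\Delta t\,\Delta c_j\ge\gamma(\Delta c_j)^2$. So $\Delta t$ and these $\Delta c_j$ have a common weak sign, except possibly when $\gamma=\Delta t=0$. In that case $\Delta c_j\ne0$ forces $V'_j=\{t\}$, which disjointness allows for at most one $j$, and there is again a common sign. The identity $\sum_j\Delta c_j=-\kappa\Delta t$ now gives the sign of $\Delta c_a$ and the first equality.

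Suppose that $\Delta c_a>r_a/2$; the opposite sign is symmetric. Then $\mu_a'=\max W_a\ge\mu_a$, whereas $\Delta\mu_a=\Delta t-\gamma\Delta c_a$ with $\Delta t\le0$. Hence $\gamma=\Delta t=0$ and $t\in W_a$. Disjointness gives $\Delta c_j=0$ for all $j\ne a$, so $\Delta c_a=0$, a contradiction. Thus $|\Delta c_a|\le r_a/2$, and $c_a$ is a point of $W_a$ nearest to $c_a'$. □

By (18), $2\Delta c^{\mathrm T}C\Delta c=2\kappa(\Delta t)^2+2\gamma|\Delta c|^2\le r_a^2/\kappa$. Let $\bar r$ denote the radius that the previously chosen cluster had when it was chosen. Where lemma 4 applies, condition (11) implies

$$r_a^2\ge\max_jr_j^2-\bar r^2/\kappa.\tag{19}$$

*Lemma 5.* Let $\gamma>0$, $\eta=1/(20m^2)$ and $N=\lceil m\log_2(4m)\rceil+3$. Along every CN1 path $R=\sum_jr_j$ is non-increasing, and any $N$ consecutive steps multiply it by at most $1-\eta$.

*Proof.* By (18),

$$R-R'=(r_a-2|\Delta c_a|)+\kappa|\Delta t|+\sum_{j\ne a}(r_j+|\Delta c_j|-r_j'),\tag{20}$$

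and every term is non-negative. Scale so that $R=1$ initially, and suppose that $R>1-\eta$ after $N$ steps.

Consider any of the steps $2,\dots,N$. Inequality (19) gives $r_a\ge1/(2m)$. By (18) and (20),

$$\sum_{j\ne a}|\Delta c_j|\ge r_a/2-\eta\ge1/(5m).$$

So $|\Delta c_k|\ge4\eta$ for some $k\ne a$. Since $|\Delta t|\ge\gamma|\Delta c_k|$, the step has a direction $\sigma=\operatorname{sgn}\Delta t\ne0$. We use three facts.

(i) Every single $j\ne a$ has $\Delta\mu_j=0$, so $|\Delta c_j|=|\Delta t|/\gamma\ge4\eta$.

(ii) If $j\ne a$ and $c_j+\sigma r_j\in V_j$, the $j$th term of (20) is $2\min(r_j,|\Delta c_j|)$. This minimum is therefore below $\eta/2$.

(iii) We have $\sigma\Delta\mu_a=|\Delta t|+\gamma|\Delta c_a|>0$.

Say that a single $\{v\}$ with centre $c_j$ *leans* in direction $\sigma$ if $\sigma(c_j-v)\ge\eta$. Before the step no single leans in direction $-\sigma$. This follows from (i) and (ii) for $j\ne a$, and from (iii) for $j=a$.

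After the step, cluster $k$ is a single that leans in direction $\sigma$. Indeed, its centre has moved at least $4\eta$ in that direction, and either $V_k=\{c_k-\sigma r_k\}$ or, by (ii), $r_k<\eta/2$. Consequently the steps $2,\dots,N$ all have the same direction $\sigma$. Moreover, none of the steps $2,\dots,N-1$ leaves a single that leans in direction $-\sigma$.

In each of these last-mentioned steps $V_a'\subset\{c_a,c_a-\sigma r_a\}$. It is not $\{c_a-\sigma r_a\}$, by (iii). It is not $\{c_a\}$, which would lean in direction $-\sigma$. So the chosen cluster becomes a pair of radius $r_a/2\ge2\eta$.

An unchosen pair with $r_j\ge2\eta$ remains unchanged. Otherwise it would become the single $\{c_j+\sigma r_j\}$: this is clear if $\Delta c_j\ne0$, and follows from $\Delta\mu_j=\Delta t$ if $\Delta c_j=0$. By (ii) that single would lean in direction $-\sigma$.

Thus the radius of a cluster is exactly halved between successive occasions on which it is chosen. Chosen radii lie in $[1/(2m),1]$, so each cluster is chosen at most $\log_2(4m)$ times in the steps $2,\dots,N-1$. This contradicts the definition of $N$. □

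For $\gamma=0$ a better bound holds from generic initial states.

*Lemma 6.* Let $\gamma=0$. Suppose that $\kappa$ and the points of the initial sets $V_1,\dots,V_m$ are algebraically independent over $\mathbb Q$, and let $M_0$ be the largest initial radius. Along every CN1 path the sets $V_j\cup\{c_j\}$ are pairwise disjoint, and after $s\ge1$ steps

$$\max_jr_j\le2.4\,M_0\,(0.9)^{\lfloor(s-1)/(2m+2)\rfloor}.$$

*Proof.* Choose distinct numbers $\xi_1,\dots,\xi_m$ with sum 0. Say that a number has *type $j$* if it is the value of a rational polynomial in $\kappa$ and the initial points that becomes $\xi_j$ under the following substitution: replace $\kappa$ by 0 and, for every $k$, replace each initial point of cluster $k$ by $\xi_k$. By algebraic independence, no number has two types.

Suppose that the points of each $V_j$ have type $j$, as they do initially. A single equals $\{t\}$, so there is at most one. The midpoint of a pair $j$ has type $j$. So does the centre $c_j=-\kappa v-\sum_{k\ne j}c_k$ of a single $\{v\}$. Disjointness follows by induction.

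Lemma 4 now applies to every step. It gives $r_a'\le r_a/2$, and $r_j'\le\max(r_j,r_a/2)$ for a pair $j\ne a$. A single $j\ne a$ stays single, with $r_j'\le r_j+r_a/2$.

Let $H(M)$ be the property that all pairs have radius at most $M$, any single has radius at most $1.6M$, and $\bar r\le2M$. After the first step $H(1.5M_0)$ holds. Under $H(M)$, inequality (19) and $\kappa\ge400$ give $\max_jr_j\le r_a+0.1M$. An unchosen single therefore ends with radius at most $1.5r_a+0.1M\le1.6M$, because $a$ is then a pair. Since also $r_a/2\le0.8M$, the property $H(M)$ is preserved.

Call a pair *large* if its radius exceeds $0.8M$. No step creates a large pair. Consider two consecutive steps that both begin with $\max_jr_j>0.9M$, so that both chosen radii exceed $0.8M$. If the first chooses a pair, it destroys a large pair. If it chooses the single, the cluster chosen second was a large pair before the two steps and is not one afterwards. Either way the number of large pairs falls.

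Hence, if $H(M)$ holds at time $s$, then $\max_jr_j\le0.9M$ at one of the times $s+1,\dots,s+2m+2$. At that time $\bar r\le1.6M$, so $H(0.9M)$ holds. The bound follows. □

## 4. Rates of convergence

Fix an assignment of ages and a point $X^0$ interior to $\mathcal K$ whose co-ordinates, together with $\kappa$, are algebraically independent. Such points are dense. For $C=C_0$, the largest radius of $V(X^*)$ is $2^{m-2}(1-\zeta_0^m)=\kappa\{\frac12+o(1)\}$. We take $X^0$ so close to $X^*$ that its largest radius satisfies $M_0\le0.6\kappa t_0$.

For a regular sample with $C\in\mathcal N$, a *starting sequence* is a sequence of distributions $G_0^\nu$ with $2m-1$ support points that converges, at some scale $h_\nu$, to the state with sets $V(X^0)$.

Starting sequences exist. Place points at the rescaled positions $V(X^0)$. Give cluster $j$ the mass $\pi_j+h_\nu\beta_j$, with $\beta_j$ from (8), and divide this mass so that the mean rescaled position is $\mu_j$. The masses are positive by lemma 3(a), and convergence follows from (12).

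These distributions have small open neighbourhoods $U_\nu$, in the space of positions and masses of $2m-1$ points, such that every selection $G_0^\nu\in U_\nu$ is a starting sequence. A property that holds eventually along every starting sequence therefore holds throughout $U_\nu$ for all large $\nu$.

*Proposition 1.* Let the sample be regular with $C\in\mathcal N$. Along every starting sequence, for all large $\nu$, CNM started at $G_0^\nu$ takes only full steps and satisfies (3).

*Proof.* The gap never increases, so the claim about full steps follows from lemma 1(a).

Call $G$ *aligned* if its support lies in $\bigcup_j I_j$ and, rescaled with $h=1$, forms $V(X)$ for some $X\in\mathcal K$ and some assignment of ages. For aligned distributions with $\operatorname{gap}(G)\to0$ we have $|G|^2=O\{\operatorname{gap}(G)\}$. To see this, note that the single point is at a distance comparable with $|X|$ from its $\theta_j$, and that its mass tends to $\pi_j$ by linear independence of the $\psi_j$. Now apply (6).

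For large $\nu$, $G_0^\nu$ is aligned. Suppose that for infinitely many $\nu$ there is a first $s=s_\nu$ at which $G_{s+1}$ is not aligned or (3) fails. We claim that a subsequence of $G_s$ converges to a state with sets $V(X)$, where $X\in\mathcal K$.

This is clear if $s_\nu=0$ infinitely often. Otherwise put $h=\operatorname{gap}(G_s)^{1/2}\to0$. The distribution $G_{s-1}$ is aligned and has gap at most $2h^2$, so $|G_{s-1}|=O(h)$. By lemma 1(b) and (13), a subsequence of $G_s$ converges to a state with $F=2/n$. Its sets are $V(X)$ with $X\in\mathcal K\cup\{0\}$. If $X=0$, then $\mu=c=0$ and $F=0$, so the claim holds.

By lemmas 1 and 3, a further subsequence of $G_{s+1}$ converges to the unique CNM successor. All radii of the preceding state are positive, so the points of the enlarged support in each $I_j$ have distinct rescaled limits. Hence $G_{s+1}$ has exactly one support point for each point of $V(X')$. Since $X'$ is interior to $\mathcal K$, $G_{s+1}$ is eventually aligned. By (13), the ratio of the gaps tends to $F'/F>1-m^22^{-m}$. This contradicts the choice of $s$. □

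*Proposition 2.* Let the sample be regular with all $\pi_j=1/m$ and $C=C_\gamma$, where $0<\gamma\le1/(2\kappa)$. Then every CN1 sequence satisfies (4).

*Proof.* We may assume that $\hat G$ is never reached. By Wang's theorem and lemma 1, $|G_s|\to0$, and $|G_{s+1}|\le K|G_s|$ for some constant $K$ and all large $s$.

Fix $k$ and use the scale $h=|G_s|$. Along any sequence $s\to\infty$, the iterates $G_{s+1},\dots,G_{s+1+kN}$ converge along a subsequence to a CN1 path. As $C$ is positive definite, the initial $R$ of this path is bounded by a constant that depends only on $K$ and the sample. By (9), every state has $|c|\le R$, so its points and $\|y(c)\|$ are $O(R)$. With $\eta$ and $N$ as in lemma 5, we obtain

$$\limsup_{s\to\infty}|G_{s+1+kN}|/|G_s|\le K'(1-\eta)^k,$$

where $K'$ does not depend on $k$. Iterating and then letting $k\to\infty$ gives $\limsup_s|G_s|^{1/s}\le(1-\eta)^{1/N}$. Since $N/\eta=O(m^3\log m)$ and $\operatorname{gap}(G)=O(|G|^2)$, inequality (4) follows. □

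*Proposition 3.* For each $T$ there is a neighbourhood $\mathcal N_T$ of $(C_0,\mathbf 1/m)$, on which $C\in\mathcal N$, with the following property. For every regular sample with $(C,\pi)\in\mathcal N_T$ and every starting sequence, CN1 started at $G_0^\nu$ satisfies (5) for all large $\nu$.

*Proof.* By lemma 1(c) and (13), it suffices to show that every CN1 path from $V(X^0)$ satisfies

$$F_s<m^4\exp\{-s/(10m)\}F_0,\qquad1\le s\le T.\tag{21}$$

For $(C,\pi)=(C_0,\mathbf 1/m)$, inequality (9) gives $F_0\ge\kappa t_0^2$ and $F_s\le m\max_jr_j^2$. Lemma 6 then gives

$$F_s/F_0\le2.56\,m\kappa\,(0.81)^{s/(2m+2)},$$

which implies (21) for $m\ge19$.

Suppose that (21) fails along a sequence $(C,\pi)\to(C_0,\mathbf 1/m)$. We may take the offending paths to choose the same indices. We show by induction on time that a subsequence of them converges to a CN1 path for $(C_0,\mathbf 1/m)$, which is a contradiction. The initial states converge, and all conditions defining a path are closed. So we need only show that, when the states at one time converge, the next centres $c'$ are bounded.

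If they are not, let $c'/|c'|\to e$ along a subsequence with $|c'|\to\infty$. The means $\mu'=-Cc'$ are bounded, so $\sum_je_j=0$ and at least two $e_j$ are non-zero. Let $t$ and $W_j$ refer to the limiting state. Dividing $(\mu'-\mu)^{\mathrm T}(c'-c)\le0$ by $|c'|$ gives, in the limit,

$$\sum_{j:\,e_j\ne0}e_j(\lim\mu_j'-t)\le0.$$

If $e_j>0$ then $\mu_j'\to\max W_j\ge t$, and if $e_j<0$ then $\mu_j'\to\min W_j\le t$. Every term must therefore vanish, so $t$ belongs to at least two of the sets $W_j$. This contradicts lemma 6. □

## 5. Examples

### 5.1. Example 1

*Theorem 1.* For every sufficiently large $m$ there are a bounded family $f(x;\theta)$, infinitely differentiable in $\theta$, and a regular sample of size $n=2m$ whose NPMLE has $m$ support points, such that:

(a) CNM satisfies (3) from every $G_0$ in a non-empty open set of distributions with $2m-1$ support points;

(b) CN1 satisfies (4) from every finitely supported $G_0$ with $l(G_0)>-\infty$.

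*Proof.* Choose $0<\gamma\le1/(2\kappa)$ with $C_\gamma\in\mathcal N$. Put

$$A=(\mathbf 1\mathbf 1^{\mathrm T}+mI)/2,\qquad B=(\gamma C_\gamma^{-1})^{1/2},\qquad b=\gamma/m^2 .$$

Then $A_{kj}\ge\frac12$ and $|B_{kj}|\le1$, and the rows and columns of $A$ sum to $m$. Let $\chi(u)=\exp[-bu^2/\{2(1-4u^2)\}]$ for $|u|<\frac12$, and $\chi(u)=0$ otherwise. Take $\Omega=[\frac12,m+\frac12]$. On $\{0,\pm1,\dots,\pm m\}$ define

$$f(\pm k;\theta)=\frac1{2m}\sum_{j=1}^m\chi(\theta-j)\{A_{kj}\pm B_{kj}(\theta-j)\},\qquad f(0;\theta)=1-\sum_{j=1}^m\chi(\theta-j).$$

These are probability mass functions. Let the sample contain each non-zero value once.

For $\hat G=m^{-1}\sum_j\delta_j$ we find $f(\pm k;\hat G)=1/(2m)$ and $D(\theta)=\sum_j\chi(\theta-j)-1$. So $\hat G$ is the NPMLE and all $b_j=b$. At the observation $\pm k$, the vector $\psi_j$ has entry $A_{kj}$ and $\dot\psi_j$ has entry $\pm B_{kj}$. Hence $\Gamma$ is block diagonal with blocks $A^2/m$ and $B^2/m$, and the sample is regular. Equation (7) gives $C=m^2bB^{-2}=C_\gamma$. Propositions 1 and 2 complete the proof. □

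In this example $d(\cdot;G)+n$ is strictly log-concave on each interval $|\theta-j|<\frac12$. So the gradient function always has exactly $m$ local maxima, one for each support point of $\hat G$. None of the points that CNM adds is spurious.

### 5.2. Example 2

Let $\phi$ be the standard normal density, and take $f(x;\theta)=\phi(x-\theta)$ with $\Omega=\mathbb R$.

*Theorem 2.* For every sufficiently large $m$ and every $T$ there is a compactly supported density $p$ with the following property. If $x_1,x_2,\dots$ are drawn independently from $p$, then almost surely, for all large $n$:

(a) the sample is regular and its NPMLE has $m$ support points;

(b) there is a non-empty open set of distributions $G_0$ with $2m-1$ support points from each of which CNM satisfies (3) and CN1 satisfies (5).

*Proof.* Lemma 7 in Appendix A provides $p$ such that (a) holds and $(C,\pi)\in\mathcal N_T$. Propositions 1 and 3 give (b). □

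Given $0<\varepsilon<1$, take $T=\lceil10m\log(m^4/\varepsilon)\rceil$. On the same normal sample and from the same starting value, CN1 multiplies the gap by at most $\varepsilon$ within $T$ iterations. CNM needs at least $2^{m-1}m^{-2}\log(1/\varepsilon)$ iterations to do so. We have not shown that (5) continues beyond the prescribed horizon for a fixed normal sample, whereas (3) holds for all $s$.

Optimizing the masses more accurately does not help. Suppose that steps 2 and 3 are replaced by exact maximization of $l$ on the enlarged set, followed by discarding. Lemma 1 then holds with $E=d(\cdot;G')/n$, the bounds on $z'$ following from (6) and monotonicity of $l$. Wang's convergence proof also applies, since each step gains at least as much as the Newton step from the same point. Both theorems therefore hold for these fully corrective versions as well.

## Appendix A: A normal sample with one flat direction

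*Lemma 7.* Consider the normal location mixture. For every neighbourhood of $(C_0,\mathbf 1/m)$ there is a compactly supported density $p$ such that, almost surely for all large $n$, a sample from $p$ is regular, its NPMLE has $m$ support points, and $(C,\pi)$ lies in that neighbourhood.

*Proof.* We first define $D$, $\Gamma$ and $C$ with a density in place of the empirical distribution. We construct a suitable density, truncate it, and then pass to samples.

*Step 1: prescribing the gradient function.* Put

$$\omega(u)=\prod_{j=1}^m(u-j),\qquad\omega_j(u)=\frac{\omega(u)}{u-j},\qquad Q=\omega^2\sum_{j<k}(\omega_j-\omega_k)^2 .$$

The polynomial $Q$ has degree $4m-4$ and is positive except at $1,\dots,m$. At those points $Q''(j)=2(m-1)\omega'(j)^4$.

The function $S(\theta)=\int_0^\theta(\sin u/u)^2\,\mathrm du$ is entire of exponential type 2. On $\mathbb R$ it is bounded and strictly increasing, with $S'(0)=1$. For small $\epsilon>0$ put

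$$\theta_j=S^{-1}(\epsilon j),\qquad\hat G=\frac1m\sum_j\delta_{\theta_j},\qquad g(\theta)=\lambda\epsilon^{4m-2}Q\{S(\theta)/\epsilon\},$$

where $\lambda^{-1}=2m(m-1)(2m-1)!\,\kappa$. Then $g\ge0$ vanishes only at the $\theta_j$ and has positive limits at $\pm\infty$. Also $\sup g=O(\epsilon^2)$ as $\epsilon\to0$.

Bernstein's inequality states that an entire function $g$ of exponential type at most $\tau$ that is bounded on $\mathbb R$ satisfies $\sup_{\mathbb R}|g'|\le\tau\sup_{\mathbb R}|g|$ (Boas, 1954, chapter 11). Here it gives $\sup|g^{(k)}|\le(8m)^k\sup g$. Hence

$$q=\sum_{k\ge0}(-\tfrac12)^kg^{(2k)}/k!$$

converges uniformly and $\sup|q|=O(\epsilon^2)$. Taylor expansion and absolute convergence give $\phi*q=\sum_k2^{-k}q^{(2k)}/k!=g$.

For small $\epsilon$ the function $p_\epsilon(x)=f(x;\hat G)\{1-q(x)\}$ is positive, with integral $1-\int g\,\mathrm d\hat G=1$. Under this density $D=-g$, and

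$$b_j=2(m-1)\lambda\epsilon^{4m-4}\omega'(j)^4\{1+o(1)\}.\tag{22}$$

*Step 2: computing $C$.* Consider the divided differences of $\theta\mapsto\phi(x-\theta)$ on the first $k$ of the nodes $\theta_1,\theta_1,\dots,\theta_m,\theta_m$, for $k=1,\dots,2m$. As $\epsilon\to0$ they tend to $\mathrm{He}_{k-1}(x)\phi(x)/(k-1)!$, where $\mathrm{He}_k$ is the monic Hermite polynomial. Let $\tilde\Gamma$ be their Gram matrix under the weight $\{1-q(x)\}/f(x;\hat G)$. The integrands are bounded by a constant multiple of $\exp(|x|)\phi(x)$. So $\tilde\Gamma\to\operatorname{diag}\{1/(k-1)!\}$.

Let $Z$ be the invertible matrix that expresses these divided differences through the values and first derivatives at the $\theta_j$. Then $\Gamma^{-1}=Z^{\mathrm T}\tilde\Gamma^{-1}Z$. In row $k$ of $Z$, the coefficients of the derivatives are $O(\epsilon^{2-k})$. In the last row, the coefficient of the derivative at $\theta_j$ is

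$$\prod_{i\ne j}(\theta_j-\theta_i)^{-2}=\epsilon^{2-2m}\omega'(j)^{-2}\{1+o(1)\}.$$

The last row dominates, and so

$$(\Gamma^{-1})_{m+j,m+k}=(2m-1)!\,\epsilon^{4-4m}\omega'(j)^{-2}\omega'(k)^{-2}\{1+o(1)\}.$$

With (7) and (22), this gives $C_{jk}\to2m(m-1)(2m-1)!\,\lambda=1/\kappa$. Fix $\epsilon$ so that $(C,\mathbf 1/m)$ is interior to the given neighbourhood.

*Step 3: truncation.* Let $p(x)=p_\epsilon(x)\{1+e_\Lambda(x)\}$ for $|x|\le\Lambda$, and $p(x)=0$ otherwise. Choose $e_\Lambda$ in the span of the $2m$ functions $\phi(x-\theta_j)$ and $\phi'(x-\theta_j)$ so that $D(\theta_j)=D'(\theta_j)=0$ for all $j$.

As $\Lambda\to\infty$, the matrix of this linear system tends to a positive definite Gram matrix and its right-hand side tends to 0. So a solution exists, with $\sup|e_\Lambda|\to0$. For large $\Lambda$ the function $p$ is a density, since its integral is $1+\int D\,\mathrm d\hat G=1$.

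The new $D$ converges to $-g$ locally uniformly with two derivatives, and $1+D\le(1+\sup|e_\Lambda|)(1-g)$ on $\mathbb R$. The new $\Gamma$ converges to the old one. Thus, for a large fixed $\Lambda$, the conditions of assumption 1 on $D$ and $\Gamma$ hold, and $(C,\mathbf 1/m)$ remains interior to the neighbourhood.

*Step 4: sampling.* Regard $\int\log f(x;G)\,p(x)\,\mathrm dx-\sum_j\pi_j$ as a function of $m$ positions and $m$ unconstrained positive masses. It is stationary at $\hat G$. For changes $\beta_j$ of mass and $\xi_j$ of position, its Hessian form is

$$-\Bigl\|\sum_j(\beta_j\psi_j+\pi_j\xi_j\dot\psi_j)\Bigr\|^2-\sum_j\pi_jb_j\xi_j^2,$$

which is negative definite.

Almost surely the empirical distributions converge weakly to $p$ on $[-\Lambda,\Lambda]$. The empirical version of the function then converges locally uniformly with two derivatives, so it has stationary points $\hat G_n\to\hat G$. Stationarity implies that $\hat G_n$ has total mass 1, and that its gradient function vanishes together with its derivative at each support point.

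For $k\le2$, the functions $x\mapsto\phi^{(k)}(x-\theta)/f(x;\hat G)$, $\theta\in\mathbb R$, are uniformly bounded and equicontinuous on $[-\Lambda,\Lambda]$. Hence $d(\cdot;\hat G_n)/n\to D$ uniformly on $\mathbb R$ with two derivatives. For large $n$ the gradient function is therefore strictly concave near its $m$ double zeros, and negative and bounded away from 0 elsewhere. By the general equivalence theorem, $\hat G_n$ is the NPMLE. Its masses, curvatures and Gram matrix converge to those of $\hat G$, which proves the lemma. □

## References

Atwood, C. L. (1976) Convergent design sequences, for sufficiently regular optimality criteria. *Ann. Statist.*, **4**, 1124–1138.

Birge, J. R. and Louveaux, F. V. (1988) A multicut algorithm for two-stage stochastic linear programs. *Eur. J. Oper. Res.*, **34**, 384–392.

Boas, R. P. (1954) *Entire Functions*. New York: Academic Press.

De Loera, J. A., Haddock, J. and Rademacher, L. (2020) The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *SIAM J. Comput.*, **49**, 138–169.

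Flinth, A., de Gournay, F. and Weiss, P. (2021) On the linear convergence rates of exchange and continuous methods for total variation minimization. *Math. Progrmmng*, **190**, 221–257.

Hnatiuk, A. and Walter, D. (2025) Lazifying point insertion algorithms in spaces of measures. *Preprint arXiv:2508.03459*.

Lesperance, M. L. and Kalbfleisch, J. D. (1992) An algorithm for computing the nonparametric MLE of a mixing distribution. *J. Am. Statist. Ass.*, **87**, 120–126.

Lindsay, B. G. (1995) *Mixture Models: Theory, Geometry, and Applications*. Hayward: Institute of Mathematical Statistics.

Pieper, K. and Walter, D. (2021) Linear convergence of accelerated conditional gradient algorithms in spaces of measures. *ESAIM Control Optim. Calc. Var.*, **27**, article 38.

Polyanskiy, Y. and Sellke, M. (2025) Nonparametric MLE for Gaussian location mixtures: certified computation and generic behavior. *Preprint arXiv:2503.20193*.

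Wang, Y. (2007) On fast computation of the non-parametric maximum likelihood estimate of a mixing distribution. *J. R. Statist. Soc.* B, **69**, 185–198.

Wolfe, P. (1970) Convergence theory in nonlinear programming. In *Integer and Nonlinear Programming* (ed. J. Abadie), pp. 1–36. Amsterdam: North-Holland.
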